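# Exact Design of Record Matching Queries with Few Predicates and a Budget of False Matches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record matching query can be designed from $n$ labeled examples by choosing $d$ similarity thresholds that accept as many matching pairs as possible and at most $B$ non-matching pairs. The algorithm of Chaudhuri, Chen, Ganti and Kaushik is guaranteed to find the optimum only when $B=0$. We give an exact deterministic algorithm for every $B$. For fixed $d$, $\varepsilon>0$ and $\gamma\in[1/4,1/2)$, and for $B\le n^\gamma$, it takes time $O(n^{c(\gamma)d+1+\varepsilon})$ per choice of similarity functions, where
$$c(\gamma)=\frac12-\frac{(1-2\gamma)^2}{6-8\gamma}.$$
This improves the coefficient $1/2$ given by known geometric methods. Under the combinatorial clique hypothesis, $c(\gamma)$ is optimal among combinatorial algorithms for the infinite sequence $\gamma=1/4,1/3,3/8,\dots$, and within $1/120$ of optimal for all other rational $\gamma$ in the range. Under the same hypothesis, such algorithms cannot improve on $1/2$ once $B$ reaches $\sqrt n$. Our algorithm also finds optimal unions of a fixed number of similarity joins.

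## 1. INTRODUCTION

Record matching asks which records in two relations describe the same entity. A convenient form of answer is a *similarity join*, such as "name similarity exceeds 0.9 and address similarity exceeds 0.8." Chaudhuri et al. [7] proposed choosing such a join from examples. With $D$ available similarity functions, each labeled pair of records becomes a positive or negative point in $D$ dimensions. A join with $d$ predicates becomes an upper rectangle. The *maximum rectangle problem* asks for the rectangle with the most positive points among those containing at most a fraction $\beta$ of the negative points. We write $B$ for the number of negative points allowed and $n$ for the number of examples.

Theorem 2 of [7] states that their QuickCorners algorithm solves this problem when $B=0$. No running time bound is given, and the authors note that their adaptation to $B>0$ can miss the optimum. Positive budgets matter, since a single mislabeled example can rule out an otherwise excellent join.

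**Challenges:** When $B=0$, it suffices to search the boundary of the region forbidden by the negative points. With a budget, the optimum may lie up to $B$ layers inside that region, and all thresholds draw on the same budget. A classical space partition handles any budget by examining about $n^{d/2}$ cells. We ask for which budgets one can do better, and by how much.

For $0<\gamma<1/2$, put
$$\kappa=\frac{3-4\gamma}{1-2\gamma},\qquad c(\gamma)=\frac12-\frac{1/2-\gamma}{\kappa}.$$
We make the following contributions, all for fixed $d$.

1. For fixed $\gamma\in[1/4,1/2)$ and $\varepsilon>0$, we solve the maximum rectangle problem with $B\le n^\gamma$ exactly in time $O(\binom Dd n^{c(\gamma)d+1+\varepsilon})$. For arbitrary $B$, the time is $O(\binom Dd n^{d/2+1})$.
2. We extend the algorithm to unions of a fixed number $K$ of joins with a shared budget. For unions, [7] proves a $(1-1/e)$-approximation when $B=0$.
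3. For one join and rational $\gamma$, we prove a lower bound whose leading coefficient is the formula for $c(\gamma)$ with $\kappa$ rounded down. It applies to combinatorial algorithms and assumes the combinatorial clique hypothesis. When $\kappa\ge4$ is an integer, the upper and lower exponents differ by at most $3/2+\varepsilon$, whatever the value of $d$.

**Table 1: Coefficient of $d$ in the exponent. Each entry is conditionally optimal for combinatorial algorithms.**

| Budget at most | $n^{1/4}$ | $n^{1/3}$ | $n^{3/8}$ | $n^{2/5}$ | $n^{1/2}$ or unrestricted |
|---|---|---|---|---|---|
| Coefficient | $7/16$ | $7/15$ | $23/48$ | $17/35$ | $1/2$ |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 discusses limitations, and Section 7 concludes.

## 2. RELATED WORK

For $B=0$, the problem is the one-sided form of the maximum box problem of Eckstein et al. [10]. Backer and Keil [1] solve that problem by enumerating maximal empty boxes. For upper rectangles there are $O(n^{\lfloor d/2\rfloor})$ such candidates [2]. With a budget, the Clarkson–Shor technique [8] gives $O(n^{\lfloor d/2\rfloor}(B+1)^{\lceil d/2\rceil})$ candidates.

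Dobkin, Eppstein and Mitchell [9] compute star discrepancy in $O(n^{d/2+1})$ time by dynamic programming in each cell of an Overmars–Yap partition [14]. Our bound for unrestricted $B$ is a direct adaptation of their method. Our algorithmic contribution is the smaller coefficient for $B\le n^\gamma$ with any $\gamma<1/2$. We know of no earlier result of this kind.

The closest work is Chan's $\tilde O(n^{5d/12})$ algorithm for the largest-volume empty anchored box [6], which builds on Bringmann [3]. It has no budget and a different objective. Those papers eliminate a variable along a two-dimensional staircase, and our joint split is a version of that idea for a staircase $B$ layers thick. Splitting at weighted quantiles follows Chan [5]. Our accounting is modeled on the greedy proof of the rate bound for locally recoverable codes by Gopalan et al. [12].

Clique-based lower bounds for box problems appear in [4, 11], and hyperclique-based ones in [13]. The reduction of Giannopoulos et al. [11] for empty boxes corresponds to the coefficient $1/4$. Our reduction uses the budget to encode more vertices per coordinate. It also uses the folklore fact that adding a sufficiently large quadratic form makes a function supermodular.

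## 3. PROBLEM DEFINITION

Let $\Delta^+$ and $\Delta^-$ be the multisets of positive and negative points, with $n$ points in total, and let $B=\lfloor\beta|\Delta^-|\rfloor$. We treat conjunctions and unions of conjunctions together.

*Definition 1.* Let $\Phi$ be a monotone Boolean function of $d$ bits. A *corner* $x\in\mathbb R^d$ *covers* a point $p$ if
$$\Phi([p_1>x_1],\dots,[p_d>x_d])=1.$$
A corner is *valid* if it covers at most $B$ negative points.

*Definition 2. (Threshold problem)* Find a valid corner that covers the largest number of positive points.

Lowering a corner never uncovers a point. A sufficiently low threshold makes its predicate vacuous. Hence the maximum rectangle problem with at most $d$ predicates consists of $\binom Dd$ threshold problems in which $\Phi$ is a conjunction.

Throughout, hidden constants may depend on $d$, $\gamma$ and $\varepsilon$.

## 4. ALGORITHMS

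We first remove ties (Section 4.1). We then define a search tree (Section 4.2) and show that it contains an optimal corner (Section 4.3). Section 4.4 applies the result to unions.

### 4.1 Reduction to Rank Space

In each coordinate, replace the values by distinct ranks $1,\dots,n$. Among equal values, rank positive points below negative points. Corners now range over $\{0,\dots,n\}^d$.

**LEMMA 1.** *The optimum is unchanged, and an optimal corner in rank space yields one for the original instance.*

*Proof.* Every original corner has an equivalent in rank space. Conversely, suppose $x_j$ cuts a block of tied values. If a positive point of the block lies above $x_j$, then so do all its negative points, and we lower $x_j$ to just below the block. Otherwise we raise $x_j$ to the top of the block. Neither change loses a positive point or adds a negative one. After these changes no block is cut. □

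Fix an optimal corner $x^*$ with the least coordinate sum. If $x_i^*>0$, then $x^*-e_i$ is invalid, where $e_i$ is the $i$th unit vector. So some negative point $q$ is covered by $x^*-e_i$ but not by $x^*$. It has $q_i=x_i^*$, and we call it the *witness* of $i$.

### 4.2 Algorithm for Maximum Hyper-rectangle

Assume for now that $\gamma=g/(2m)$ for integers $m\ge d$ and $m/2\le g<m$, and that $B\le n^\gamma$. Put
$$b=\lceil n^{1/(2m)}\rceil,\qquad L=m-g,\qquad E=m+L,\qquad \lambda=E/L.$$
Then
$$B\le b^g,\qquad 1\le L\le g,\qquad E=2m-g,\qquad \lambda\ge3,\qquad \kappa=\lambda+1.$$

*Definition 3.* A *cell* is a product $I_1\times\dots\times I_d$ of integer intervals. Its *bottom* and *top* are its least and greatest corners. A point $p$ is *active on* $j$ if $\min I_j<p_j\le\max I_j$. These coordinates form its *active set*. The point is *live* if the bottom of the cell covers it.

Within a cell, whether $p$ is covered depends only on the thresholds in its active set. Let $Q_{ij}$ be the set of negative points whose active set is $\{i\}$ or $\{i,j\}$. We allow $j=i$.

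A node of the search tree holds a cell and an integer *credit* $\mathrm{cr}(p)$ for each point. The root has cell $\{0,\dots,n\}^d$ and all credits zero. The *weight* of $p$ is $b^{\mathrm{cr}(p)}$. Let $W$ be the total weight.

We divide each $I_j$ into *pieces* as follows. Scan the points active on $j$ in increasing order of $p_j$, accumulating their weights. When a point $p$ takes the sum above $W/b$, start a new piece at $p_j$ and reset the sum to zero. There are at most $b$ pieces, and the points active on $j$ in any one piece weigh at most $W/b$.

Children are generated by three kinds of moves.

**Move 1—Split$(j)$, cost 1:** Create one child for each piece of $I_j$. In that child, each point still active on $j$ gains one credit.

**Move 2—Joint$(i,j)$, cost 1:** For $i\ne j$, consider the subcells formed by a piece of $I_i$ and a piece of $I_j$. Such a subcell is *critical* if its top covers at most $B$ points of $Q_{ij}$ and its bottom covers more than $B$. Create one child for each critical subcell. In that child, each point still active on $i$ or $j$ gains one credit.

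If one subcell lies strictly above another in both coordinates, its bottom covers no more of $Q_{ij}$ than the top of the other. So each diagonal of the grid of pieces has at most one critical subcell, and there are fewer than $2b$ children.

**Move 3—Fix$(i)$, cost $g+d$:** Create a child with $I_i=\{v\}$ for each $v\in I_i$ of one of these forms:

- (a) $v=\min I_i$;
- (b) $v=p_i$ for a point with $\mathrm{cr}(p)\ge E-d$;
- (c) for some $j$, $v$ is one of the $B+1$ largest $i$th coordinates of live points in $Q_{ij}$.

Credits are unchanged. Coordinate $i$ is now *fixed*, and no point is active on it.

Moves 1 and 2 are both called *splits*. At a node, the *level* of a coordinate is the number of splits involving it on the path from the root. A move Joint$(i,j)$ is *shared* by $i$ and $j$. A point active on $j$ has gained a credit from every split involving $j$.

*Stopping Condition:* A node is *terminal* if

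- every unfixed coordinate has level at least $m$,
- any two unfixed coordinates share at most $L$ splits, and
- the pairs of unfixed coordinates that share a split form a forest.

The algorithm (Figure 1) tries all sequences of moves of total cost at most
$$\Gamma=dm-dL/\kappa+d^2$$
and returns the best corner found.

```
Search(node)
(1) if node is terminal
      find the best valid corner in its cell, if any, and return
(2) foreach move that keeps the total cost at most Γ
      foreach child created by that move
        Search(child)
```
**Figure 1: Search with a budget**

A split at most triples $W$, and the depth of the tree is bounded by a constant. Thus $W=O(n)$ at every node, which gives the following.

**PROPERTY 1.** *At every node, $O(b^{2m-t})$ points have credit at least $t$.*

In particular, Fix has $O(b^{g+d})$ children. Every move of cost $s$ therefore has $O(b^s)$ children, and the tree has $O(b^\Gamma)$ nodes. After an initial sort, direct scans generate the tree in $O(b^2n)$ time per node.

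**LEMMA 2.** *The best valid corner in a terminal cell can be found in $O(n)$ time.*

*Proof.* Suppose a point has at least two active coordinates and its active set is not an edge of the forest. Since a forest has no triangles, two of its active coordinates share no split. Its credit is then at least $2m$, so there are $O(1)$ such points. Cutting every interval at their coordinates gives $O(1)$ subcells, in which they are inactive. We solve each subcell separately.

Points with empty active set contribute constants to both counts. Points with two active coordinates have credit at least $2m-L$, so there are $O(b^L)$ of them. They cut each interval into $O(b^L)$ *blocks*. For each edge and each pair of blocks, count the positive and negative points of that edge that are covered. This takes $O(b^{3L})$ time.

Next consider the points active only on $j$. One scan of $I_j$ finds, for each block and each number $s\le B$, the most such positive points that a threshold in the block can cover while covering exactly $s$ such negative points.

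Finally, run dynamic programming up the forest. A subtree's table is indexed by the block of its root and the number of negative points covered. Passing a table across an edge takes $O(b^{2L+g})$ time. Combining two tables, within a tree or between trees, takes $O(b^{L+2g})$ time. All these exponents are at most $2m$. □

### 4.3 A Cheap Path to the Optimum

Splitting every coordinate $m$ times reaches a terminal node at cost $dm$, which corresponds to $n^{d/2}$ cells. To do better, we split the coordinates on which a witness depends until that witness is easy to identify. The resulting path is used only in the analysis. Each move passes to the child containing $x^*$.

While some unfixed coordinate has level below $L$, choose an unfixed coordinate $i$ of least level $t_i$ and run *stage $i$*. Its *deficit* is $a_i=L-t_i$. Let $q$ be the witness of $i$. (If there is none, then $x^*_i=0$ and Rule 1 applies at once.) The *dependencies* are the coordinates other than $i$ on which $q$ is currently active. Repeatedly apply the first applicable rule.

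1. If $x_i^*=\min I_i$, or $\mathrm{cr}(q)\ge E-d$, or there is no dependency, apply Fix$(i)$ and end the stage.
2. If there are at least two dependencies, apply Split to one of least level.
3. Otherwise, call the only dependency $j$ the *host*. If $x^*$ lies in a critical subcell, apply Joint$(i,j)$, and end the stage if $i$ reaches level $L$. If it does not, apply Split$(j)$ and then Fix$(i)$, and end the stage.

After the last stage, split each unfixed coordinate until its level is at least $m$.

Every use of Rule 2 credits $q$ or removes a dependency. Rule 3 is used at most $a_i$ times in stage $i$, always with the same host. So every stage ends. Each coordinate has at most one stage, and deficits never increase from one stage to the next.

**LEMMA 3.** *Every move above has a child containing $x^*$, and the path ends at a terminal node. Between stages, two unfixed coordinates share at most $L$ splits, and share none if either has level below $L$.*

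*Proof.* For the first claim, only Fix needs checking. Forms (a) and (b) handle the first two conditions of Rule 1. Otherwise $x_i^*>\min I_i$. Then $x^*-e_i$ lies in the cell, so $q$ is live and active on $i$.

If there is no dependency, then $q\in Q_{ii}$. Every live point of $Q_{ii}$ with a larger $i$th coordinate is covered by $x^*$. There are at most $B$ of these, so form (c) supplies $x_i^*$.

In Rule 3, suppose the subcell containing $x^*$ is not critical. Its top is at least $x^*$, so it covers at most $B$ points of $Q_{ij}$. Hence so does its bottom. After Split$(j)$, the set $Q_{ij}$ is unchanged and $q$ is still live. Every point of $Q_{ij}$ that is now live and has $i$th coordinate above $x_i^*$ is covered by the bottom of that subcell. Again form (c) supplies $x_i^*$.

Two unfixed coordinates can share splits only through a stage $i$, with host $j$, that ends without fixing $i$. That stage has $a_i\le L$ joint splits. Since $j$ began at level at least $t_i$, both coordinates end at level at least $L$, and neither has a later stage. This proves the claims about sharing. It also shows that $i$ shared no split with an unfixed coordinate before its stage. Each new edge is thus attached to a previously isolated vertex, so the edges form a forest. □

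**LEMMA 4.** *The path has cost at most $\Gamma$.*

*Proof.* Charge both Split$(j)$ and Joint$(i,j)$ to $j$. Call the split *low*, *middle* or *high* according as the level of $j$ just before it lies in $[0,L)$, $[L,m)$ or $[m,\infty)$. Let $o_j$ be the number of high splits charged to $j$. Put $a_j=0$ if $j$ has no stage.

A coordinate that is never fixed is charged $m+o_j-a_j$ splits. A fixed coordinate has $o_j=0$ and accounts for cost $t_j+g+d=m-a_j+d$. It therefore suffices to prove
$$\kappa\Big(\sum_j a_j-\sum_j o_j\Big)\ge dL. \tag{1}$$

Let $\mathrm{low}_i$ and $\mathrm{mid}_i$ count the low and middle splits made in stage $i$. Each coordinate $j$ is charged exactly $L-a_j$ low splits, all made during stages. Hence
$$\sum_i\mathrm{low}_i=dL-\sum_j a_j. \tag{2}$$

*The credit bound.* Consider a stage $i$ with at least one split. Let $J$ be its initial set of dependencies. Let $T$ be the set of all splits, from the root to the end of the stage, that involve a member of $J$.

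Just before the last split of the stage, $\mathrm{cr}(q)<E-d$. By then, every earlier split in $T$ has credited $q$, except possibly one for each $j\in J$, namely the split that removed $j$ from the dependencies. The $t_i$ splits of $i$ preceding the stage also credited $q$, and by Lemma 3 they are not in $T$. As $|J|\le d-1$, we get
$$t_i+|T|\le E. \tag{3}$$

*A bound for every stage.* For each $j\in J$ that begins the stage below level $L$, let $y_j$ be the minimum of $L$ and its level at the end of the stage. By Lemma 3, the first $y_j$ splits of these coordinates form disjoint subsets of $T$. The middle splits of the stage are further members of $T$. Thus $\sum y_j+\mathrm{mid}_i\le E$.

Each such $j$ began at level at least $t_i$. It therefore received at most $y_j-t_i\le (a_i/L)\,y_j$ low splits in this stage. It follows that
$$\mathrm{low}_i+\frac{a_i}{L}\,\mathrm{mid}_i\le\lambda a_i. \tag{4}$$
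This also holds for a stage without splits.

*A stronger bound for some stages.* Rule 2 never makes a high split. Indeed, two dependencies of level at least $m$ would give $q$ credit at least $2m-L\ge E$, and Rule 1 would apply.

For each $j$ with $o_j>0$, call the last stage $i$ containing a high split of $j$ *special*. Its host is $j$, so different coordinates give different special stages. Let $X$ count the splits in $T$ that do not involve $j$. Since $j$ ends the stage at level $m+o_j$, inequality (3) gives
$$o_j+X\le a_i. \tag{5}$$

At most $X$ splits of the stage are charged to coordinates other than $j$. Suppose that $j$ starts at level $s$ and receives $\rho>0$ splits under Rule 2. Just before the last of them, another dependency $j'$ has level at least $s+\rho-1$. It must be split again before $j$ can become the only dependency. At most $s$ splits involve both $j$ and $j'$, so $X\ge\rho$. Thus Rule 2 makes at most $2X$ splits in the stage.

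Rule 3 makes at most $a_i\le L$ splits, and they end with $j$ above level $m\ge2L$. So none of them is low. Let $z_j$ be the number that are middle. If $z_j>0$, all high splits of $j$ occur in this stage. Together with (5) for the case $z_j=0$, this shows
$$o_j+z_j\le a_i. \tag{6}$$
Moreover, (5) gives $\mathrm{low}_i+\mathrm{mid}_i-z_j\le2X\le\lambda(a_i-o_j)$. Since $a_i\le L$,
$$\mathrm{low}_i+\frac{a_i}{L}(\mathrm{mid}_i-z_j)+\lambda o_j\le\lambda a_i. \tag{7}$$

*Summation.* Give each middle split of stage $i$ the value $a_i/L$, except that Rule 3 splits in special stages have value zero. Let $V$ be the total value. Summing (7) over the special stages and (4) over the others gives
$$\sum_i\mathrm{low}_i+V+\lambda\sum_j o_j\le\lambda\sum_j a_j. \tag{8}$$

Suppose $o_j>0$, with special stage $i$. Then $j$ is charged $g$ middle splits, all in stages of deficit at least $a_i$. Exactly $z_j$ of them have value zero. By $g\ge L\ge a_i$ and (6), their total value is at least
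$$\frac{a_i}{L}(g-z_j)\ge a_i-z_j\ge o_j.$$
Hence $V\ge\sum_j o_j$. Substituting this and (2) into (8) proves (1). □

**THEOREM 5.** *Fix $d$, $\gamma\in[1/4,1/2)$ and $\varepsilon>0$. The threshold problem with $B\le n^\gamma$ can be solved exactly and deterministically in $O(n^{c(\gamma)d+1+\varepsilon})$ time. For arbitrary $B$, it can be solved in $O(n^{d/2+1})$ time.*

*Proof.* Choose a large $m$, put $g=\lceil2\gamma m\rceil<m$, and run the search with $\gamma'=g/(2m)$. It records only valid corners. By Lemmas 3 and 4, it reaches a terminal cell containing $x^*$, so its answer is optimal. The time is $O(b^{\Gamma+2}n)$, whose exponent in $n$ is
$$c(\gamma')d+1+\frac{d^2+2}{2m}.$$
Since $c$ is continuous, this is at most $c(\gamma)d+1+\varepsilon$ for large $m$.

For arbitrary $B$, take $m=g=1$ and $L=0$, and split each coordinate once. This gives $O(n^{d/2})$ terminal cells, each with $O(b)$ active points. The tables in Lemma 2 count only active negative points, so they need only $O(b)$ budget values. Each cell again takes $O(n)$ time. □

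### 4.4 Union of Similarity Joins

The bounded operator tree design problem of [7] asks for the best union of at most $K$ joins, each with at most $d$ predicates. The budget applies to the union.

**COROLLARY 6.** *Fix $d$, $K$, $\gamma\in[1/4,1/2)$ and $\varepsilon>0$. If $B\le n^\gamma$, an optimal union can be found in time $O(\binom Dd^K n^{c(\gamma)dK+1+\varepsilon})$. For arbitrary $B$, the time is $O(\binom Dd^K n^{dK/2+1})$.*

*Proof.* Enumerate the similarity functions of each join, and give each join its own copies of those coordinates. The union is a monotone function of $dK$ threshold bits, so Theorem 5 applies. A join can be made empty by raising a threshold. □

The case $K=1$ is the maximum rectangle problem.

## 5. LOWER BOUND

The *combinatorial clique hypothesis* says that, for all $w\ge3$ and $\delta>0$, no combinatorial algorithm detects a $w$-clique in an $N$-vertex graph in $O(N^{w-\delta})$ time. As usual, "combinatorial" is an informal term that excludes methods such as fast matrix multiplication [4, 13]. Our algorithm and the following reduction are both combinatorial.

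**THEOREM 7.** *Fix $d\ge2$ and a rational $\gamma\in(0,1/2]$. Let $k=\lfloor\kappa\rfloor$ if $\gamma<1/2$, and $k=1$ otherwise. Suppose the maximum rectangle problem with $D=d$ and $B\le n^\gamma$ can be solved in $O(n^\alpha)$ time, where*
$$1\le\alpha<\frac d2-\Big\lceil\frac dk\Big\rceil\Big(\frac12-\gamma\Big)-\gamma.$$
*Then, for some $w\ge3$ and $\delta>0$, a $w$-clique can be detected in $O(N^{w-\delta})$ time.*

*Proof.* Write $\gamma=g/(2m)$ with integers $g,m$, and put $L=m-g$. The choice of $k$ gives $(k-1)L+g\le2m$. We reverse and rescale the axes, so that points and corners are nonnegative integer vectors and $y$ covers $p$ when $p\le y$ coordinatewise. (Corners that do not cover the origin cover nothing and can be ignored.)

Partition the coordinates into $r=\lceil d/k\rceil$ consecutive groups of size at most $k$. Put
$$C=kN^L,\qquad G=dN^g,\qquad B=(d-1)N^g.$$
Write $y_j=Gh_j+f_j$ with $0\le f_j<G$. We call $h_j$ the *coarse* part and $f_j$ the *fine* part.

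*Negative points.* For each group, create the following points, all zero outside the group. Here $h$ ranges over nonnegative integer vectors on the group.

- For each $h$ with sum $C+1$, create $B+1$ copies of $Gh$.
- For each $h$ with sum $C$, each $j$ in the group and each $1\le f<G$, create $Gh+fe_j$.

There are $O(N^{(k-1)L+g})=O(N^{2m})$ negative points.

The first kind forces the coarse parts of a valid corner to sum to at most $C$ in each group. If that sum is less than $C$, no point of the group is covered. If it equals $C$, the number covered is the sum of the group's fine parts.

Define $z_j=dGh_j+f_j$, a strictly increasing integer function of $y_j$, and put $Z=\sum_jz_j$. Every valid corner satisfies
$$Z\le Z^*:=rCdG+B.$$
Indeed, if every group has coarse sum $C$, the fine parts total at most $B$. Otherwise $Z\le(rC-1)dG+d(G-1)<Z^*$.

*Encoding vertices.* Number the vertices $0,\dots,N-1$. Unless $j$ is last in its group, read the $L$ lowest base-$N$ digits of $h_j$ as vertices. Unless $j=d$, also read the $g$ lowest digits of $f_j$. A corner thus encodes a sequence of
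$$w=(d-r)L+(d-1)g$$
vertices.

Every such sequence is encoded by a valid corner with $Z=Z^*$. To see this, write the vertices into the designated digits, leaving higher digits zero. Use the last coarse part of each group to bring its sum to $C$. Use $f_d$ to bring the fine sum to $B$, which is possible because $B<G$.

*Positive points.* Let $F_{ij}(y_i,y_j)$ be 1 if all vertices read from $y_i$ and $y_j$ are pairwise distinct and adjacent, and 0 otherwise. On the grid $0\le y_j<(C+1)G$, which contains all valid corners, define
$$P(y)=Z^2+dZ+\sum_{i<j}F_{ij}(y_i,y_j).$$
Taking finite differences gives $P(y)=\sum_{p\le y}\mu(p)$ with integer coefficients $\mu(p)$. These coefficients are nonnegative:

- At the origin, $\mu(0)=P(0)\ge0$.
- If only $p_i$ is nonzero, $\mu(p)$ is a first difference. The term $Z^2+dZ$ contributes at least $d$, and the terms $F$ contribute at least $-(d-1)$.
- If exactly $p_i$ and $p_j$ are nonzero, $\mu(p)$ is a mixed second difference. The term $2z_iz_j$ contributes at least 2, and $F_{ij}$ at least $-2$.
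- All other coefficients vanish, since $P$ is a sum of functions of at most two coordinates.

Create $\mu(p)$ positive points at $p$. Their total number is the value of $P$ at the top of the grid, which is $O((CG)^2)=O(N^{2m})$. They can be constructed within the same time bound.

A valid corner covers at most $(Z^*)^2+dZ^*+\binom d2$ positive points. This value is attained exactly when the graph has a $w$-clique.

Finally, add positive points at the origin so that $n=\Theta(N^{2m})$ and $B\le n^\gamma$, and adjust the target value accordingly. The assumed algorithm detects a $w$-clique in $O(N^{2m\alpha})$ time. The condition on $\alpha$ says that $2m\le 2m\alpha<w$, so $w\ge3$ and the theorem follows. □

For $\gamma<1/2$, the exponent in Theorem 7 exceeds
$$\Big(\frac12-\frac{1/2-\gamma}{\lfloor\kappa\rfloor}\Big)d-\frac12.$$
Its leading coefficient matches Theorem 5 when $\kappa$ is an integer $k\ge4$, that is, when $\gamma=(k-3)/(2k-4)$.

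For other $\gamma\in[1/4,1/2)$, the two coefficients differ by $(\kappa-k)/(2k\kappa(\kappa-2))$. When $k=4$, this is below $1/120$ because $(\kappa-5)(\kappa-12)>0$. When $k\ge5$, it is below $1/150$.

## 6. DISCUSSION

**Constant $\beta$:** At $\gamma=1/2$, Theorem 7 gives the exponent $(d-1)/2$. The same bound holds for every fixed $\beta\in(0,1)$. Add $t$ negative points at the origin, with $t$ the least number for which $\lfloor\beta|\Delta^-|\rfloor\le B+t$. Then add copies of a negative point of the first kind, one at a time, until equality holds. The valid corners are unchanged, and the instance grows by a constant factor.

**Small budgets:** For budgets below $n^{1/4}$, including $B=0$, Theorem 5 gives the coefficient $7/16$. We do not claim that this is the best coefficient in that range. For rational $\gamma\in(0,1/4)$, Theorem 7 gives only $(1+\gamma)/3$.

**Scope:** The lower bound concerns a single join, and it does not rule out gains from fast matrix multiplication. The constants in our algorithm are large, and we make no claim about its practical speed.

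## 7. CONCLUSION

For a fixed number of predicates, we gave an exact algorithm for the maximum rectangle problem with any budget, and extended it to bounded unions of joins. Its exponent has leading coefficient below $1/2$ whenever $B\le n^\gamma$ for a fixed $\gamma<1/2$. For one join, under the combinatorial clique hypothesis, combinatorial algorithms cannot extend this range, and our coefficient is optimal for them at infinitely many values of $\gamma$. The exact coefficient at the remaining values is left open.
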